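# A (20/27 − ε)-approximation algorithm for maximum triangle packing in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$, we give a deterministic $(\frac{20}{27}-\varepsilon)$-approximation algorithm for maximum triangle packing in a complete graph with $3n$ vertices and nonnegative edge weights. It uses $O(n^{2.372})$ arithmetic operations, with a hidden constant that depends on $\varepsilon$. Earlier algorithms guarantee about $0.523$ in cubic time, or $\frac23-\varepsilon$ in polynomial time whose degree grows exponentially with $1/\varepsilon$. Our ratio and running time also hold for packing 2-edge paths.

*Keywords:* Approximation algorithms; Triangle packing; Local search; Matrix multiplication

## 1. Introduction

Consider a complete graph $G=(V,E)$ on $3n$ vertices, in which each edge $uv$ has a weight $w_{uv}\ge0$. A *triangle packing* is a partition of $V$ into $n$ triples, and its weight is the total weight of the edges inside the triples. The MAXIMUM TRIANGLE PACKING PROBLEM asks for a heaviest such partition. We charge unit time for arithmetic operations and comparisons. We fix a constant $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time. By [1], one may take $\omega=2.3714$.

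Hassin and Rubinstein [9] gave a randomized $(\frac{43}{83}-\varepsilon)$-approximation algorithm that runs in $O(n^3)$ time. We give a deterministic algorithm with ratio $\frac{20}{27}-\varepsilon$, where $\frac{20}{27}>0.74$, that runs in $O(n^\omega\log n)$ time for every fixed $\varepsilon>0$. It improves both the ratio and the asymptotic running time of the recent $(\frac23-\varepsilon)$-approximation of Wang, Yu and Yu [19]. The constant hidden in our time bound grows extremely fast with $1/\varepsilon$, so the algorithm is not intended for practical use.

The algorithm combines two ideas. First, it improves many packings at once and limits the fraction of them that cover any one vertex. Uncovered vertices make local search more effective, and vertex prices account for the weight given up. Second, it looks for improvements only within neighborhoods of an auxiliary graph of bounded degree. This graph need not contain the optimal triangles, but it provides substitutes for those that it misses.

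The same bounds hold for the MAXIMUM 2-PATH PACKING PROBLEM, in which only two edges of each triple are counted.

## 2. Related literature

The bound $\frac{43}{83}$ of [9] is the one given in the erratum to that paper. Chen, Tanahashi and Wang [5] raised it to about $0.523$, still in cubic time, and van Zuylen [18] derandomized these algorithms. For metric weights, Zhao and Xiao [20] obtained $0.66835-\varepsilon$. For 2-paths, Bar-Noy et al. [3] obtained $\frac7{12}$, and Zhao and Xiao [21] obtained $\frac{10}{17}$.

Later progress for general weights came through WEIGHTED 3-SET PACKING, which contains both of our problems. Local search gives $\frac12-\varepsilon$ [2,4], and Neuwohner [11] passed $\frac12$. The bound was then raised to $1/1.786$ by Thiery and Ward [16], to about $1/\sqrt3$ by Thiery [15], and to $1/1.6908$ by Tong and Xu [17]. Wang, Yu and Yu [19] reached $\frac23-\varepsilon$ in time $n^{4^{O(1/\varepsilon)}}$. Hajiaghayi and Mittal [8] gave fast algorithms for $k$-SET PACKING whose guarantees are asymptotically optimal as $k$ grows.

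The closest work to ours is [19]. It analyzes local optima by a recursion on computation trees, projects trees to exchanges through level sets, and averages over the depth. Lemma 4 below uses these three devices, and extends them to parts of triangles and to substitutes. Related covering arguments appear in [2] and, for supermodular functions, in [14].

Several other tools are borrowed. Packing at most $n$ pairs and triples is used in [9]. Prices derived from congestion penalties are standard [12,13], and the separation of weights into distant classes follows Gupta and Peng [7]. Keeping many disjoint extensions of a common core is the sunflower idea [6]. Our delayed matrix updates are modeled on those of Mucha and Sankowski [10].

Section 3 treats triangles and Section 4 treats 2-paths.

## 3. Maximum weighted triangle packing

Let $w(S)$ be the total weight of the edges inside a vertex set $S$, and let $opt$ be the optimal value, which we assume is positive. A *packing* is a family of disjoint pairs and triples. A packing with at most $n$ sets can be completed to a triangle packing without losing weight. We write $x^+=\max\{x,0\}$, and $y(X)=\sum_{v\in X}y_v$ for any vector $y$.

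The accuracy is controlled by an integer $M\ge2$. We put
$$W=15M^M,\qquad N=27W^2,\qquad s=8\cdot4^W .$$
*Bounded* means bounded by a function of $M$. Constants hidden in running times may depend on $M$. All other hidden constants are absolute.

Algorithm *Pack* (Fig. 1) reduces the problem to bounded weights. After the largest weight is scaled to 1, an edge has *level* $j$ if its weight is in $(M^{-j-1},M^{-j}]$. Given an offset $a$, we ignore the levels congruent to $a$ modulo $M$. The edges in a maximal run of remaining levels form a *class*.

To form the instance of a nonempty class, give all other edges weight 0. Then scale the smallest positive weight to $M$, round down, and multiply by 5. In this *bounded instance*, every positive weight is a multiple of 5 and at least $5M$, and every triple weighs at most $W$. The bounded threshold $n_0$ is defined below.

```
Pack
input    G, w and M.
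returns  A triangle packing.
begin
  if n < n0 then return an optimal solution, found by enumeration.
  Scale the largest weight to 1. Replace weights below 1/(Mn) by 0.
  for a = 0,...,M-1:
    P := empty packing.
    for each nonempty class of offset a, from lightest to heaviest:
      P' := Search(the bounded instance of the class).
      Delete from P the sets that meet a set of P'.
      Delete further sets from P until |P| + |P'| <= n.
      Add the sets of P' to P.
    end for
    Complete P to a triangle packing.
  end for
  return the heaviest of the M triangle packings.
end Pack
```
*Fig. 1. Algorithm Pack.*

**Lemma 1.** *Suppose that on every bounded instance with $n\ge n_0$, Search returns a packing of at most $n$ sets, each of positive weight, whose total weight is at least $\alpha$ times the optimum of that instance. Then Pack returns weight at least $(\alpha-O(1/M))\,opt$.*

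**Proof.** After scaling, $opt\ge1$, so removing the small weights costs at most $3\,opt/M$. For some offset, the ignored levels carry at most $opt/M$ of a fixed optimal solution. Rounding costs a further fraction of at most $1/M$. Count each set with the unrounded weights of its own class. Then the packings $P'$ for this offset weigh at least $(\alpha-O(1/M))\,opt$ in total.

Adding $P'$ deletes at most $4|P'|$ older sets. Classes are separated by a full level, so each deleted set weighs at most $3/M$ times the lightest set of $P'$. Thus the deletions cost at most a fraction $12/M$ of the total. □

From now on we consider a bounded instance. Let $C$ be the vertex set of a maximal matching of positive edges, and let $|C|=2\nu$. Every set of positive weight meets $C$, so a packing of such sets has at most $2\nu$ members. Also, $\nu\le\frac32n$, and therefore
$$opt\ge5M\min\{\nu,n\}\ge3M\nu. \tag{1}$$
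We can thus afford additive errors of $O(\nu)$.

Algorithm *Search* (Fig. 2) maintains packings $P_1,\dots,P_N$ of *colored sets*. A triple may be red or blue, and a pair is always blue. The *score* of a colored set is the integer
$$p(S)=\begin{cases}w(S)&\text{if $S$ is red},\\[2pt] \frac15\bigl(2w(S)+w_{\max}(S)\bigr)&\text{if $S$ is blue},\end{cases}$$
where $w_{\max}(S)$ is the largest edge weight in $S$. In each packing, a covered vertex takes the color of its set, and an uncovered vertex is *free*.

Let $red(v)$ and $blue(v)$ count the packings in which $v$ is red and blue. Define the *prices*
$$y_v=\bigl(red(v)-\tfrac23N\bigr)^+,\qquad z_v=\bigl(blue(v)-\tfrac4{27}N\bigr)^+,\qquad \mu_i=\frac{W^2}{n}\bigl(|P_i|-n\bigr)^+ .$$
Let $y^i_v$ be the value that $y_v$ would have if $v$ were red in $P_i$, with the other packings unchanged. Define $z_v^i$ similarly. These are integers, with $y_v\le y_v^i\le y_v+1$ and $z_v\le z_v^i\le z_v+1$. The *net value* of $S$ for $P_i$ is
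$$f_i(S)=\begin{cases}p(S)-y^i(S)-\mu_i&\text{if $S$ is red},\\ p(S)-z^i(S)-\mu_i&\text{if $S$ is blue}.\end{cases}$$

A *move* deletes and inserts colored sets in $P_i$ so that the result is a packing. Its *gain* is the net value inserted minus the net value deleted, at the current prices. It is *confined to* $X$ if all of its deleted and inserted sets lie in $X$.

For a graph $H$ on $V$, let $H[Y]$ consist of $Y$ and its neighbors. Let $H^d$ join the vertices at distance at most $d$. Procedure *Sparsify*, described below, returns a graph with $|H[v]|\le\Delta$ for every $v$, where $\Delta$ depends only on $M$. We set
$$n_0=2sW^2\Delta^2,\qquad q=\Bigl\lceil\frac{\nu}{3sW^2\Delta^2}\Bigr\rceil .$$

```
Search
input    A bounded instance with n >= n0.
returns  A packing with at most n sets.
begin
  P_1,...,P_N := empty packings.
  repeat
    for i = 1,...,N:
      H := Sparsify(P_i, f_i).
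      Call v bad if some move confined to H[v] has gain at least 1/s.
      Choose a maximal set of bad vertices v with disjoint sets H[v].
      if at least q vertices were chosen then
        Apply the moves of q of them, omitting every insertion
        whose net value is not positive. Then update the prices.
      end if
    end for
  until no packing changed in the last execution of the for loop.
  Delete sets from each P_i until at most n remain.
  return the heaviest P_i.
end Search
```
*Fig. 2. Algorithm Search.*

**Lemma 2.**

1. *At all times, every set of every $P_i$ has positive weight, $y_v,z_v\le W$, and $\mu_i\le W+1$.*
2. *The number of calls to Sparsify is bounded.*
3. *When the repeat loop ends, each packing has at most $\nu/W$ bad vertices.*

**Proof.** Since $n\ge n_0$ and $\nu\le\frac32n$, we have $q\le n/(sW^2\Delta^2)$. A batch of $q$ moves changes $|P_i|$ by some $d$ with $|d|\le q\Delta$.

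1. Every inserted set has positive net value and score at most $W$. Hence it has positive weight, and the new prices of its vertices in its color are below $W$. Moreover, $|P_i|$ grows only when $\mu_i<W$, and one batch changes $\mu_i$ by at most 1.

2. Consider
$$\Phi=\sum_i\sum_{S\in P_i}p(S)-\sum_v\frac{y_v(y_v+1)+z_v(z_v+1)}2-\sum_i\frac{n\mu_i^2}{2W^2}.$$
Making $v$ red rather than free in $P_i$ increases the middle sum by exactly $y_v^i$. Making it blue increases that sum by $z_v^i$. A batch increases the last sum by at most $\mu_id+W^2d^2/(2n)$. Hence it increases $\Phi$ by at least
$$\frac qs-\frac{W^2q^2\Delta^2}{2n}\ge\frac q{2s}\ge\frac{\nu}{6s^2W^2\Delta^2}.$$
Initially $\Phi=0$, and always $\Phi\le2\nu WN$.

3. By maximality, every bad vertex is within distance 2 of a chosen vertex. There are thus at most $(q-1)\Delta^2\le\nu/W$ bad vertices. □

Procedure *Sparsify* (Fig. 3) receives a packing $P$ and its net values $f$. A *root* is a vertex that is in $C$ or is covered by $P$, so there are at most $8\nu$ roots. The procedure builds graphs $H_0\subseteq\dots\subseteq H_W$. Let $\Delta_k$ be the bound on $|H_k[v]|$ given by the induction in Lemma 3.

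For a set $Y$ of one or two vertices, let $cost_k(Y)$ be the least integer $c\ge0$ such that some move confined to $H_k[Y]$ leaves $Y$ free and has gain at least $-c$. Deleting the sets that meet $Y$ shows that $cost_k(Y)\le2W$. The cost does not increase with $k$.

In iteration $k$, certain sets of one or two vertices serve as *cores*. An *extension* of a core $X$ is a colored set $S\supsetneq X$. Its *outer part* is $S\setminus X$, its *region* is $H_k[S\setminus X]$, and its *value* is $f(S)-cost_k(S\setminus X)$. Values differ by integers and are at most $W$, so at most $W$ positive values occur.

The subroutine *Select* receives a family of cores. For each core and each positive value it builds a list of extensions, which is *full* when it has $D_k=5s\Delta_k$ members. It adds extensions to their lists for as long as possible, subject to three conditions:

- the list is not full;
- the region of the new extension is disjoint from the regions of the members of that list;
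- no vertex of its outer part is closed.

A vertex becomes *closed* once it has been in the outer parts of $2\Gamma W^2D_k$ additions during the current call. Here $\Gamma\nu$ bounds the number of cores. We take $\Gamma=8$ in the first call, and 8 times the degree bound of $(H')^3$ in the second. *Select* returns all edges that lie inside listed extensions.

```
Sparsify
input    A packing P and its net values f.
returns  A graph of bounded degree on V.
begin
  H_0 := the graph of all edges inside sets of P.
  for k = 0,...,W-1:
    Compute cost_k(Y) for all Y with one or two vertices.
    H'  := H_k together with Select(all {v} with v a root).
    H'' := (H')^3 together with
           Select(all edges of (H')^3 that contain a root).
    H_(k+1) := (H'')^(4W+3).
  end for
  return (H_W)^3.
end Sparsify
```
*Fig. 3. Procedure Sparsify.*

**Lemma 3.** *All graphs built by Sparsify have bounded degree. Each call to Select closes at most $\nu/W$ vertices. The procedure can be implemented in $O(n^\omega)$ time.*

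**Proof.** We may take $\Delta_0=3$. Suppose that the graphs built so far have bounded degree. In the next call, each vertex is in boundedly many cores, and each core has at most $WD_k$ listed extensions. Each vertex is also in boundedly many outer parts. Thus the call adds boundedly many edges at each vertex. Taking a bounded power preserves bounded degree, so the first claim follows by induction.

A call makes at most $\Gamma\nu WD_k$ additions, each with at most two outer vertices. This gives the second claim.

Each cost is found by enumeration in a set of bounded size, so all costs take $O(n^2)$ time. An extension that cannot be added at some moment can never be added later. Hence the $O(n^2)$ extensions with one outer vertex are handled by a single scan.

It remains to handle extensions $\{v,a,b\}$ of cores $\{v\}$. The *type* of such an extension records its color, the weights $w_{va},w_{vb},w_{ab}$, the prices of $v,a,b$ used in $f$, and $cost_k(\{a,b\})$. There are boundedly many types, and the type determines the value. For each type of positive value we make $D_k$ passes over the roots. In a pass, each root receives one more extension of this type if possible. Afterwards, each root either has a full list or has failed once. In both cases no further extension of this type can be added.

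Consider one pass. The region $H_k[\{a,b\}]$ avoids a set exactly when both $H_k[a]$ and $H_k[b]$ do. So, apart from the condition on closed vertices, the triples that may be added are those with
$$A_{va}\,A'_{vb}\,A''_{ab}=1,$$
for three 0–1 matrices with zero diagonals that can be written down in $O(n^2)$ time. The rows of $A$ and $A'$ indexed by $v$ remain valid until $v$ is handled.

Suppose that when we reach $v$ we know the numbers
$$J_{vb}=\sum_{a\text{ not closed}}A_{va}A''_{ab}\qquad(b\in V).$$
In $O(n)$ time we can then find a vertex $b$, not closed, with $A'_{vb}=1$ and $J_{vb}>0$, followed by a suitable $a$, or conclude that there is none.

We compute $J$ at the start of the pass by one matrix multiplication, and pad the number of rows to a power of two. To handle $2t$ roots whose rows of $J$ are current, first handle $t$ of them recursively. This closes at most $2t$ vertices. Subtract their contribution from the other $t$ rows, and then handle those rows recursively. The subtraction requires the product of a $t\times2t$ matrix and a $2t\times3n$ matrix, which takes $O(nt^{\omega-1})$ time. There are $O(n/t)$ such products for each power of two $t$. The total time is $\sum_tO(n^2t^{\omega-2})=O(n^\omega)$. □

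We now analyze the packings and prices at the end of the repeat loop. Let $\mathcal O$ consist of the triples of positive weight in an optimal solution, so that $|\mathcal O|\le2\nu$.

For a fixed packing $P_i$ we will attach two numbers to each vertex. Informally, $c_v$ is the cost of freeing $v$, and $m_v$ is the gain available once $v$ is free. The *charge* $ch_i(v)$ is defined by
$$6\,ch_i(v)=\begin{cases}2c_v+4m_v+2\mu_i&\text{if $v$ is red},\\ 5c_v+5m_v+\frac83\mu_i&\text{if $v$ is blue},\\ \frac{14}3\mu_i&\text{if $v$ is free}.\end{cases} \tag{2}$$
A set function $g$ is *supermodular* if $g(X)+g(X')\le g(X\cup X')+g(X\cap X')$ for all $X,X'$.

**Lemma 4.** *Fix $i$. For each $T\in\mathcal O$, let $g_T\ge0$ be a supermodular function on the subsets of $T$. Suppose that whenever $g_T(X)>0$, some colored set $S\subseteq X$ has $f_i(S)\ge g_T(X)$. Then there are numbers $m_v,c_v\ge0$, zero at free vertices, and errors $\delta_T\ge0$ with $\sum_T\delta_T=O(\nu)$, such that*
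$$m_v+c(X\setminus\{v\})\ge g_T(X)-\delta_T\qquad(v\in X\subseteq T\in\mathcal O), \tag{3}$$
$$w(P_i)\ge\sum_{v\text{ red}}y_v+\frac53\sum_{v\text{ blue}}z_v+\sum_{v\in V}ch_i(v)-O(\nu). \tag{4}$$

**Proof.** Write $P,f,\mu$ for $P_i,f_i,\mu_i$, and consider the last call to *Sparsify* for this packing. The costs are nonincreasing and lie in $[0,2W]$. Hence some $k<W$ satisfies
$$\sum_{T\in\mathcal O}\ \sum_{\emptyset\ne Y\subsetneq T}\bigl(cost_k(Y)-cost_{k+1}(Y)\bigr)\le24\nu. \tag{5}$$
We use the lists and the graphs $H',H''$ of this iteration. Distances are measured in $H''$ unless stated otherwise.

*Step 1: substitutes.* Discard every triple of $\mathcal O$ that contains a bad vertex or a vertex closed in iteration $k$. At most $3\nu/W$ triples are discarded. A retained triple is *near* if its vertices are pairwise within distance 3, and *far* otherwise. A far triple contains at most one edge of $(H')^3$.

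Partition $V$ into *parts* as follows. Each near triple is a part. Each edge of $(H')^3$ inside a far triple is a part. Every other vertex is a part by itself.

Let $ext(X)$ be the largest value of a full list with core $X$, or 0 if there is no such list. Let $S$ be a colored subset of a far triple, let $v\in S$ be a root, and let $X$ be the intersection of $S$ with the part of $v$. We claim that
$$ext(X)\ge f(S)-cost_k(S\setminus X)\qquad\text{if }X\ne S. \tag{6}$$

Indeed, $X$ is a core and $S$ is an extension of it. Suppose that the value of $S$ is positive and its list is not full. No vertex of $S$ is closed, so its region must meet the region of a member of that list. Then some $u\in S\setminus X$ is within distance 3 of every vertex of $X$. If $|X|=1$, this holds in $H'$, so $u$ belongs to the part of $v$. If $|X|=2$, it holds in $H''$, so the triple is near. Both conclusions are false, which proves (6).

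Define a function $g$ on the subsets of each part, with $g(\emptyset)=0$. On a near triple $T$ use $g_T$. On the parts of a far triple put
$$g(\{v\})=ext(\{v\}),\qquad g(\{u,v\})=\max\bigl\{g(\{u\})+g(\{v\}),\ f(\{u,v\}),\ ext(\{u,v\})\bigr\}.$$
On all other parts put $g=0$. This function is supermodular on each part. Extend it to subsets of $V$ by summing over the parts.

*Step 2: moves.* The *tail* of a blue triple of $P$ is the vertex opposite a fixed heaviest edge. Give each vertex $v$ a *block* $B(v)$ with a loss $\phi(B(v))$:

- if $v$ is free, the block is $\{v\}$ and the loss is 0;
- if $v$ is the tail of $S$, the block is $\{v\}$ and the loss is $f(S)-f(S\setminus\{v\})$;
- otherwise, the block is the set $S\in P$ containing $v$, and the loss is $f(S)$.

For a union of blocks $X$, let $\phi(X)$ be the sum of the losses of its maximal blocks. We can free $X$ at loss $\phi(X)$ by deleting sets and removing tails.

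Suppose that $|X|\le s$ and $X'\subseteq X$. We claim that

$(*)$ some move of gain at least $g(X')-\phi(X)$ leaves $X\setminus X'$ free and is confined to the vertices within distance 2 of $X$.

First free $X$. The value $g(X')$ is at most a sum of net values of colored sets and positive terms $ext(Z)$, where these sets and the cores $Z$ are disjoint subsets of $X'$. Insert the colored sets.

For each core $Z$ in turn, choose from its full list an extension whose region avoids $X$, the sets of $P$ that meet $X$, and the regions already chosen. At most $3s+2(s-1)\Delta_k<D_k$ vertices must be avoided, and the regions in the list are disjoint. So such an extension exists. Free its outer part by the move that defines its cost, which is confined to its region, and insert the extension. This gains at least $ext(Z)$, and $(*)$ follows.

*Step 3: the recursion.* Put $m_v^0=0$ and
$$c_v^j=\phi(B(v))-m^j(B(v)\setminus\{v\}),\qquad m_v^{j+1}=\max_X\bigl\{g(X)-c^j(X\setminus\{v\})\bigr\}, \tag{7}$$
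where $X$ ranges over the subsets of the part of $v$ that contain $v$. By induction, $m^j_v$ is nonnegative and nondecreasing in $j$. It is zero outside the retained triples. We prove two estimates for $j\le W$:
$$m_v^j\le c_v^j+1\qquad\text{if $v$ is not bad}, \tag{8}$$
$$cost_{k+1}(Y)\le c^j(Y)+3. \tag{9}$$
In (9), $Y$ lies in a far triple and is either one vertex or a union of parts with two vertices in all.

Expanding (7) repeatedly, and using $m^0_v\le g(\{v\})$ at the end, gives
$$m_v^j\le\sum_{X\in\mathcal X}g(X)-\sum_{B\in\mathcal B}\phi(B).$$
Here $\mathcal X$ is a multiset of subsets of parts and $\mathcal B$ is a multiset of blocks. The vertex $v$ occurs once more in $\mathcal X$ than in $\mathcal B$, and every other vertex occurs equally often in both.

One expansion produces one set of size at most 3 and at most four new terms $m_u$, each within distance 4. Thus the sizes of the members of $\mathcal X$ sum to at most $2\cdot4^j-1$, and all vertices involved are within distance $4j$ of $v$. There is a corresponding expansion of $-c_v^j$, within distance $4j+1$, in which the extra occurrence of $v$ is in $\mathcal B$.

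For (8), combine the expansions of $m_v^j$ and $-c_v^j$. The multiplicities in $\mathcal X$ and $\mathcal B$ now agree, and they sum to at most $s$. Let $X_t$ be the set of vertices that occur at least $t$ times in $\mathcal B$. Any two blocks are disjoint or nested. Hence each $X_t$ is a union of blocks, and $\sum_{\mathcal B}\phi(B)=\sum_t\phi(X_t)$.

Within a part, replace two incomparable members of $\mathcal X$ by their union and intersection. This preserves multiplicities, does not decrease $\sum g(X)$, and increases $\sum|X|^2$. The process ends with a chain in each part, whose nonempty members are the level sets of the multiplicities there. Therefore
$$m_v^j-c_v^j\le\sum_{t=1}^s\bigl(g(X_t)-\phi(X_t)\bigr).$$
By $(*)$, each term is at most the gain of a move confined to $H_{k+1}[v]$. That gain is below $1/s$ when $v$ is not bad. This proves (8).

For (9), combine the expansions of $-c^j_u$ for $u\in Y$. The multiplicities in $\mathcal B$ again sum to at most $s$. Define $X_t$ as before, and let $t^*$ be the least multiplicity in $\mathcal B$ of a vertex of $Y$.

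The multiplicities in $\mathcal X$ are smaller by one on $Y$ and the same elsewhere. In each part, their level sets are, up to order, the traces of $X_{t^*}\setminus Y$ and of the sets $X_t$ with $t\ne t^*$. This is immediate if $|Y|=1$. If $Y$ is a union of parts, it holds because each part inside $Y$ loses exactly one copy of itself. Consequently,
$$-c^j(Y)\le g(X_{t^*}\setminus Y)-\phi(X_{t^*})+\sum_{t\ne t^*}\bigl(g(X_t)-\phi(X_t)\bigr).$$

Suppose that $Y=\{a\}$, or that $Y=\{a,b\}$ and $H_{k+1}[a]$ meets $H_{k+1}[b]$. Then $H_{k+1}[Y]\subseteq(H_W)^3[a]$. As $a$ is not bad, the last sum is at most 1. By $(*)$, some move confined to $H_{k+1}[Y]$ frees $Y$ with gain at least $-c^j(Y)-1$.

If the two neighborhoods are disjoint, combine the moves obtained for $\{a\}$ and $\{b\}$, for a gain of at least $-c^j(Y)-2$. Since $c^j(Y)\ge-2$ by (8), rounding up gives (9).

*Step 4: proof of (3).* By (8), $m_v^j\le W+1$ on the at most $6\nu$ vertices of retained triples. Hence some $j<W$ satisfies $\sum_v(m_v^{j+1}-m_v^j)\le12\nu$. For now put $m=m^j$ and $c=c^j$. For a retained triple define
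$$\delta'_T=3+\sum_{v\in T}(m_v^{j+1}-m_v^j)+\sum_{\emptyset\ne Y\subsetneq T}\bigl(cost_k(Y)-cost_{k+1}(Y)\bigr).$$
By (5), these numbers sum to $O(\nu)$. For a near triple, (7) gives (3) with error $\delta_T'$.

Let $T$ be far, and let $S\subseteq T$ be a colored set with $f(S)>0$. For every root $v\in S$,
$$m_v+c(S\setminus\{v\})\ge f(S)-\delta'_T. \tag{10}$$
If $S$ is a part, this follows from (7) and $g(S)\ge f(S)$. Otherwise it follows from (6), (7) and (9), with $Y=S\setminus X$. Note that if $|Y|=2$, then $\{v\}$ is a part, so $Y$ is a union of parts.

The set $S$ has positive weight, so it contains a root. Thus (8) and (10) give $c(S)\ge f(S)-\delta'_T-1$. A vertex $v$ that is not a root is free and has $c_v=0$. Hence (10) holds for it too, with the error increased by 1.

Now let $v\in X\subseteq T$ with $g_T(X)>0$, and take $S\subseteq X$ as in the hypothesis. Use (10) if $v\in S$, and the bound on $c(S)$ otherwise. Since $m\ge0$ and $c\ge-1$ on $T$, we obtain (3) with error $\delta'_T+O(1)$. These two bounds also settle the case $g_T(X)=0$.

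Finally, adjust the numbers. Replace $c_v$ by $c_v^+$, and set $m_v=c_v=0$ at free vertices and outside the retained triples. On retained triples each number changes by at most 1, by (8). So (3) holds with $\delta_T=\delta_T'+O(1)$ for retained triples and $\delta_T=W$ for discarded ones. These errors sum to $O(\nu)$.

*Step 5: proof of (4).* Consider the numbers before the adjustment. For a red triple $S\in P$, (7) gives $c(S)+2m(S)=3f(S)$, that is,
$$w(S)=y(S)+\mu+\tfrac13\bigl(c(S)+2m(S)\bigr).$$
For a blue pair, $c(S)+m(S)=2f(S)$ and $2p(S)=\frac65w(S)$. For a blue triple with tail $x$,
$$c(S)+m(S)=3f(S)-f(S\setminus\{x\})-m_x,\qquad 3p(S)-p(S\setminus\{x\})=\tfrac65w(S).$$
So every blue set of $P$ satisfies
$$w(S)\ge\tfrac53\bigl(z(S)+\mu\bigr)+\tfrac56\bigl(c(S)+m(S)\bigr).$$

The adjustment does not increase any $m_v$. It increases $c_v$ by at most 1 if $v$ is not bad. If $v$ is bad, the increase is $O(W)$, because all prices and all $m_u$ are $O(W)$. The total increase over the covered vertices is therefore $O(\nu)$.

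It remains to distribute the terms in $\mu$. If $\mu>0$ then $|P|>n$, so there are fewer free vertices than pairs in $P$. A red triple gives $\frac13\mu$ to each of its vertices. A blue set gives $\frac49\mu$ to each of its vertices. A pair then has $\frac53\mu-\frac89\mu=\frac79\mu$ left for a free vertex. These are the amounts in (2), and (4) follows. □

For a triple $T\in\mathcal O$, let $ch_i(T)=\sum_{v\in T}ch_i(v)$. We write $\delta_T^i$ for its error in packing $P_i$.

**Lemma 5.** *The functions $g_T$ can be chosen for each $i$ so that, for every $T\in\mathcal O$,*
$$\frac1N\sum_{i=1}^N\bigl(ch_i(T)+2\delta^i_T\bigr)\ge\frac{20}{27}w(T)-\frac23y(T)-\frac{20}{81}z(T)-O(1).$$

**Proof.** For the edges of $T$ put $\hat e_{uv}=\frac35w_{uv}-z_u-z_v$. Name the vertices $1,2,3$ so that $\hat e_{12}\ge\hat e_{13}\ge\hat e_{23}$. Define
$$r=\max\bigl\{0,\ \hat e_{12},\ w(T)-y(T),\ \tfrac15(2w(T)+w_{\max}(T))-z(T)\bigr\},$$
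$$e_{12}=\hat e_{12}^{\,+},\qquad e_{13}=\bigl(\hat e_{13}+\min\{\hat e_{23},0\}\bigr)^+,\qquad e_{23}=\hat e_{23}^{\,+}.$$
Then $e_{uv}\le\hat e_{uv}^{\,+}$, and $\sigma=e_{12}+e_{13}+e_{23}$ is at least $\frac35w(T)-2z(T)$. Moreover,
$$e_{12}\ge e_{13}\ge e_{23}\ge0,\qquad e_{12}+\tfrac23(e_{13}+e_{23})\le r. \tag{11}$$
The last inequality is clear if $e_{13}=0$. Otherwise its left side equals $\hat e_{12}+\frac23(\hat e_{13}+\hat e_{23})$, which is at most $\frac15(2w(T)+w_{12})-z(T)$.

It suffices to bound the average in the lemma from below by
$$\tfrac23r+\tfrac{10}{81}\sigma-O(1). \tag{12}$$
This is trivial if $r=0$, so assume $r>0$.

*One packing.* Fix $i$. For distinct $u,v\in T$ write
$$[u]=m_u+c(T\setminus\{u\})+\mu_i,\qquad [uv]=m_u+c_v+\mu_i .$$
We will use one row of Table 1, according to the colors of $T$ in $P_i$. The letters R, B and F stand for red, blue and free.

| Colors of $u,v,x$ | Combination | Bound |
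|---|---|---|
| RRR | $[u]+[v]+[x]$ | $3r$ |
| RRR | $[u]+[v]+[uv]+[vu]$ | $2r+2e_{uv}$ |
| RRB | $2[u]+2[v]+[ux]$ | $4r+e_{ux}$ |
| RRB | $[u]+[v]+[x]+3[ux]$ | $3r+3e_{ux}$ |
| RRF | $2[u]+2[v]+2[ux]+2[vx]$ | $4r+2\min\{r,e_{ux}+e_{vx}\}$ |
| RBB | $4[u]+[v]+[x]$ | $6r$ |
| RBB | $3[u]+[v]+[x]+[vx]+[xv]$ | $5r+2e_{vx}$ |
| RBF | $4[u]+2[v]+3[vx]$ | $6r+3e_{vx}$ |
| RFF | $4[u]+2[v]+5[vx]$ | $6r+5e_{vx}$ |
| BBB | $3[u]+2[v]+2[x]+[vu]$ | $7r+e_{uv}$ |
| BBF, BFF | $5[u]+5[v]$ | $10r$ |
| FFF | $12[u]$ | $12r$ |

*Table 1. Lower bounds on $6\,ch_i(T)$, up to the error terms.*

In every row, the coefficients of $(c_v,m_v)$ are at most $(2,4)$ at a red vertex and at most $(5,5)$ at a blue vertex. Both numbers vanish at a free vertex. The coefficient of $\mu_i$ is at most the total allowed by (2), namely $2$, $\frac83$ or $\frac{14}3$ per vertex. Hence the combination is at most $6\,ch_i(T)$.

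Given the row, put $g_T(T)=(r-\mu_i-3)^+$, and put $g_T(\{u,v\})=(e_{uv}-\mu_i-3)^+$ for each edge that the row uses. Let $g_T$ vanish on all other subsets. Only row RRF uses two edges. For that row, first lower their two $e$-values so that they sum to $\min\{r,e_{ux}+e_{vx}\}$.

The values of $g_T$ on pairs sum to at most $g_T(T)$, so $g_T$ is supermodular. It satisfies the other hypothesis of Lemma 4 because $y_v^i\le y_v+1$ and $z_v^i\le z_v+1$. Apply (3) to each term of the combination. Its multipliers sum to at most 12, so it is at least the listed bound minus $12(\delta_T^i+3)$.

Thus $ch_i(T)+2\delta_T^i\ge\psi-6$, where $\psi$ is one sixth of the bound in the row used.

*Averaging.* The bounds are homogeneous in $(r,e)$, so we temporarily scale to $r=60$. We choose the rows that give Table 2. In that table, vertices not mentioned are red and $j\in\{2,3\}$.

| Vertices that are not red | $\psi$ |
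|---|---|
| none | $\max\{30,\ 20+e_{12}/3\}$ |
| 1 blue | $\max\{40+e_{12}/6,\ 30+e_{12}/2\}$ |
| $j$ blue | $40+e_{1j}/6$ |
| $x$ free | $40+\min\{60,\ e_{ux}+e_{vx}\}/3$ |
| 2 and 3 blue | $60$ |
| 1 and $j$ blue | $50+e_{1j}/3$ |
| $v$ blue and $x$ free | $60+e_{vx}/2$ |
| $v$ and $x$ free | $60+5e_{vx}/6$ |
| all three blue | $70+e_{12}/6$ |
| all three, with one or two free | $100$ |
| all three free | $120$ |

*Table 2. The bounds used when $r=60$.*

We claim that for every $e$ satisfying (11) there are numbers $\gamma$ and $0\le a_v\le b_v\le30$ such that
$$\psi\ge\gamma+\sum_{v\text{ blue}}a_v+\sum_{v\text{ free}}b_v\qquad\text{for every coloring of }T, \tag{13}$$
$$27\gamma+4a(T)+5b(T)\ge1080+\tfrac{10}3\sigma. \tag{14}$$
Table 3 gives such numbers at six points. Inequality (13) follows at each of them by substitution in Table 2.

| $(e_{12},e_{13},e_{23})$ | $\gamma$ | $(a_1,a_2,a_3)$ | $(b_1,b_2,b_3)$ | Left side of (14) | Right side of (14) |
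|---|---|---|---|---|---|
| $(0,0,0)$ | 30 | $(10,10,10)$ | $(10,10,10)$ | 1080 | 1080 |
| $(30,0,0)$ | 30 | $(10,10,10)$ | $(20,20,10)$ | 1180 | 1180 |
| $(30,30,0)$ | 30 | $(15,15,15)$ | $(30,15,15)$ | 1290 | 1280 |
| $(30,30,30)$ | 30 | $(15,15,15)$ | $(26,26,26)$ | 1380 | 1380 |
| $(36,36,0)$ | 32 | $(16,14,14)$ | $(28,14,14)$ | 1320 | 1320 |
| $(60,0,0)$ | 40 | $(10,10,0)$ | $(20,20,0)$ | 1360 | 1280 |

*Table 3. Solutions of (13) and (14).*

The region (11) is the simplex with vertices $(0,0,0)$, $(60,0,0)$, $(36,36,0)$ and $\frac{180}7(1,1,1)$. Its portion with $e_{12}\le30$ lies in the convex hull of the first four points of Table 3. Each vertex of the portion with $e_{12}\ge30$ is one of the last two points, or lies in the triangle spanned by the second, third and fourth. So that portion lies in the convex hull of the last five points.

On each side of the plane $e_{12}=30$, every entry of Table 2 is concave in $e$. Convex combinations of the rows of Table 3 therefore prove the claim.

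By Lemma 2, each vertex is red in at most a fraction $\frac23+\frac WN$ of the packings, and blue in at most a fraction $\frac4{27}+\frac WN$. By (13) and (14), the average of $\psi$ is at least
$$
\begin{aligned}
\gamma+\sum_{v\in T}\Bigl(b_v\Bigl(1-\frac{red(v)}N\Bigr)-(b_v-a_v)\frac{blue(v)}N\Bigr)
&\ge\gamma+\frac{4a(T)+5b(T)}{27}-O\Bigl(\frac WN\Bigr)\\
&\ge40+\frac{10}{81}\sigma-O\Bigl(\frac WN\Bigr).
\end{aligned}
$$
Undoing the scaling gives $\frac23r+\frac{10}{81}\sigma-O(rW/N)$. Since $r\le W$ and $N=27W^2$, this proves (12). □

**Theorem 1.** *For every fixed $\varepsilon>0$ there is an $M=O(1/\varepsilon)$ such that, on every complete graph with $3n$ vertices and nonnegative edge weights, the deterministic algorithm Pack returns a triangle packing of weight at least $(\frac{20}{27}-\varepsilon)\,opt$ in $O(n^\omega\log n)$ time.*

**Proof.** Consider a bounded instance. If $y_v>0$ then $red(v)>\frac23N$, and if $z_v>0$ then $blue(v)>\frac4{27}N$. Average (4) over the packings and apply Lemma 5. Charges and prices are nonnegative, so
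$$
\begin{aligned}
\frac1N\sum_iw(P_i)&\ge\frac23y(V)+\frac{20}{81}z(V)+\sum_{T\in\mathcal O}\Bigl(\frac{20}{27}w(T)-\frac23y(T)-\frac{20}{81}z(T)\Bigr)-O(\nu)\\
&\ge\frac{20}{27}\,opt-O(\nu).
\end{aligned}
$$

The last step of *Search* deletes $n\mu_i/W^2\le n(W+1)/W^2$ sets from $P_i$. It deletes any only if $n<|P_i|\le2\nu$, so it loses weight $O(\nu)$. By (1), *Search* returns weight at least $(\frac{20}{27}-O(1/M))\,opt$. Lemma 1 now gives the ratio for arbitrary weights, once $M$ is a sufficiently large multiple of $1/\varepsilon$.

As for the time, there are $O(\log n)$ classes for each offset. For each class, *Search* makes boundedly many calls to *Sparsify* by Lemma 2, and each call takes $O(n^\omega)$ time by Lemma 3. Testing whether a vertex is bad is an enumeration in a set of bounded size. All other work takes $O(n^2)$ time per class. □

## 4. 2-path packing

For 2-paths, redefine the weight $w(S)$ of a triple as the sum of its two largest edge weights. The weight of a pair is unchanged. We run *Pack* with this definition and output the two heaviest edges of each triple.

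**Theorem 2.** *For every fixed $\varepsilon>0$, the MAXIMUM 2-PATH PACKING PROBLEM on complete graphs with $3n$ vertices and nonnegative weights has a deterministic $(\frac{20}{27}-\varepsilon)$-approximation algorithm that runs in $O(n^\omega\log n)$ time.*

**Proof.** The proofs of Lemmas 1–4 are unchanged. In Lemma 5, when defining $\hat e$ for an optimal 2-path $T$, replace the weight of the edge between its two ends by 0. This only lowers the value assigned to that pair, so $g_T$ still satisfies the hypothesis of Lemma 4. The three weights used now sum to $w(T)$, and none exceeds $w_{\max}(T)$. Hence (11) and the lower bound on $\sigma$ still hold. The rest of Lemma 5 and the proof of Theorem 1 apply as written. □
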